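\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rmk}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\jb}[1]{\langle #1\rangle}
\DeclareMathOperator{\Ai}{Ai}
\DeclareMathOperator{\Bi}{Bi}
\DeclareMathOperator{\im}{Im}

\title[Extreme eigenvalues at intermediate temperature]{\bf Extreme eigenvalues of $\beta$-Jacobi ensembles and edge universality at intermediate temperature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study $\beta$-ensembles of $n$ particles when $\beta\to0$ and $\beta n\to\infty$. For $\beta$-Jacobi ensembles with arbitrary $p_1,p_2\ge n$, we find the limit laws of the smallest eigenvalues with explicit normalizations. The limit is Poisson if $p_1-n\to\infty$, and is an explicit non-Poisson process if $p_1-n$ converges. For regular $C^4$ potentials with any number of cuts, under mild growth conditions, we prove Poisson statistics at the edge. When $\beta n\gg\log n$, we also obtain a Gumbel law with an explicit universal centering. The main tool is a pointwise comparison of the correlation functions with those of independent samples from the thermal equilibrium measure. It needs only a polynomial bound on the thermal density at a scale containing many particles.
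\end{abstract}
\maketitle

{\bf AMS Classification Subjects 2020:} 60B20, 60G70, 60G55

\section{Introduction}

A $\beta$-ensemble with weight $w$ is a random vector $\boldsymbol\lambda=(\lambda_1,\dots,\lambda_n)$ with joint density
\begin{equation}\label{ens}
\frac1Z\prod_{1\le i<j\le n}|x_i-x_j|^\beta\prod_{i=1}^nw(x_i).
\end{equation}
We write $\lambda_{(1)}<\dots<\lambda_{(n)}$ for the ordered points and put $\beta'=\beta/2$. The $\beta$-Jacobi ensemble with parameters $p_1,p_2\ge n$ corresponds to
\begin{equation}\label{jac}
w(x)=x^{\alpha_1-1}(1-x)^{\alpha_2-1}\mathbf 1_{(0,1)}(x),\qquad \alpha_i=\beta'(p_i-n+1).
\end{equation}

Ma, Mao and Wang \cite{MMW} showed that $\beta n\to\infty$ suffices for the rescaled empirical measure of \eqref{jac} to approach a modified Wachter law. Earlier arguments had needed $\beta n\gg\log n$. They also stated that the extreme eigenvalues converge to the ends of the support under the weaker condition. We determine what the extreme eigenvalues do throughout the range
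$$({\bf H}):\qquad \lim_{n\to\infty}\beta=0\quad\text{and}\quad\lim_{n\to\infty}\beta n=+\infty .$$

Both ends of this range have been studied. For fixed $\beta$, the edges of \eqref{jac} are described by the stochastic Airy and Bessel operators \cite{HM}, and the soft edge is universal \cite{BEY,KRV}. For bounded $\beta n$, Poisson statistics were proved in the bulk in \cite{BP,NT}. At the edge they were proved by Pakzad \cite{Pa1} for the Gaussian weight with $\beta n\log n\to0$, and by Lambert \cite{L} for general potentials when $\beta n$ converges.

Allez and Dumaz \cite{AD} and Dumaz and Labb\'e \cite{DL} let first $n\to\infty$ and then $\beta\to0$ at the soft edge, and found Gumbel and Poisson limits. The joint limit is discussed heuristically in \cite{AD}. At the hard edge the same iterated limit is not Poisson, by work of Magaldi \cite{Mag} and Dumaz and Magaldi \cite{DM}. Inside the range {\bf H}, Pakzad \cite{Pa2} proved a large deviation principle for the largest Gaussian eigenvalue when $\beta n\gg\log n$. Dworaczek Guera, Lambert and Peilen \cite{DLP} recently obtained local laws and mesoscopic central limit theorems for analytic one-cut potentials.

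For the Jacobi ensemble, set $a=p_1-n+1$, $b=\beta'(p_1+p_2)$ and
\begin{equation}\label{D}
D(x)=\alpha_1^2(1-x)+\alpha_2^2x-b(b-2)x(1-x).
\end{equation}
Under {\bf H}, $D$ has two zeros $0<x_-<x_+<1$ for large $n$. Define
$$S(x)=\int_{x\wedge x_-}^{x_-}\frac{\sqrt{D(t)}}{t(1-t)}\,dt .$$
Let $E_1,E_2,\dots$ be independent standard exponential variables and $G_j=E_1+\dots+E_j$. Our first result puts no restriction on the growth of $p_1$ and $p_2$.

\begin{thm}\label{main}
Let $\boldsymbol\lambda$ be the $\beta$-Jacobi ensemble with $p_1,p_2\ge n$, and assume {\bf H}. The following limits hold weakly, jointly for any finite number of indices $j$.
\begin{itemize}
\item[(1)] If $\alpha_1\to\infty$, then
$$\frac1{\pi\beta}\,e^{-S(\lambda_{(j)})}\to G_j .$$
\item[(2)] If $\alpha_1$ is bounded and $a\to\infty$, then
$$\frac{(\beta'^2np_2\,\lambda_{(j)})^{\alpha_1}}{\beta'\,\Gamma(\alpha_1)\Gamma(\alpha_1+1)}\to G_j .$$
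\item[(3)] If $a\to a_0<\infty$, then
$$-\beta'\log(np_2\,\lambda_{(j)})\to T_j:=\sum_{i\ge j}\frac{E_i}{i(i+a_0-1)} .$$
\end{itemize}
\end{thm}

\begin{rmk}
Every sequence of parameters satisfying {\bf H} has a subsequence of one of these three types. The map $x\mapsto1-x$ gives the corresponding statements for the largest eigenvalues.

No increasing change of variable makes the limit in (3) Poisson. Indeed, $\PP(T_2>t)/\PP(T_1>t)^2$ tends to $0$ as $t\to\infty$, while a Poisson process would give $1/2$. So the lower edge is asymptotically Poisson exactly when $p_1-n\to\infty$. Similar sums describe the edge of the one-dimensional jellium \cite{CGJ}. To our knowledge, independent exponential gaps were first suggested for the hard edge in \cite{DM}.
\end{rmk}

\begin{rmk}[\bf The threshold $\beta n\asymp\log n$]
Assume {\bf H} and, as in \cite{MMW}, that $n/p_1\to\gamma$ and $p_1/p_2\to\sigma<\infty$ with $\gamma\sigma<1$. Put
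$$u_\pm=\frac{(1-\sigma)\sqrt\gamma\pm2\sqrt{1+\sigma-\sigma\gamma}}{1+\sigma}.$$
If $\log n/(\beta n)\to\vartheta\in[0,\infty)$, then $((p_1+p_2)\lambda_{(n)}-p_1)/\sqrt{np_1}$ converges in probability to the unique $u\in[u_+,1/(\sigma\sqrt\gamma))$ such that
$$\frac{1+\sigma}2\int_{u_+}^u\frac{\sqrt{(t-u_-)(t-u_+)}}{(1+\sqrt\gamma\,t)(1-\sigma\sqrt\gamma\,t)}\,dt=\vartheta .$$
To see this, note that $\alpha_2\to\infty$. By Theorem \ref{main}(1), the integral of $\sqrt D/(x(1-x))$ from $x_+$ to $\lambda_{(n)}$ equals $\log(1/\beta)+O_\PP(1)$. Divide by $\beta n$ and substitute $x=(p_1+\sqrt{np_1}\,t)/(p_1+p_2)$, for which $D(x)/(\beta'^2np_1)\to(t-u_-)(t-u_+)$.

In particular, the convergence to $u_+$ stated in \cite[Remark 4]{MMW} fails when $\vartheta>0$. The condition $\beta n\gg\log n$ cannot be removed for the extreme eigenvalues.
\end{rmk}

The formula in Theorem \ref{main}(1) has a universal counterpart. Let $\jb x=\sqrt{1+x^2}$ and $U^\nu(x)=\int\log|x-y|\,\nu(dy)$. We use the same letter for a measure and its density. Consider $V\in C^4(\R)$ such that
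\begin{equation}\label{growth}
V(x)\ge|x|/C-C\quad\text{and}\quad|V'(x)|\le C\jb x^C
\end{equation}
for some $C$. Let $\mu_V$ be the probability measure minimizing $\int V\,d\nu-\int U^\nu d\nu$, let $\Sigma$ be its support, and put
$$\zeta=V-2U^{\mu_V}-\min(V-2U^{\mu_V}),\qquad q(x)=\frac{V'(x)^2}4-\int\frac{V'(x)-V'(y)}{x-y}\,\mu_V(dy).$$
It is standard that $\mu_V=\pi^{-1}\sqrt{\max(-q,0)}$, that $\zeta=0$ on $\Sigma$, and that $\zeta'^2=4q$ off $\Sigma$ (see \cite[Chapter 11]{PS}). We call $V$ \emph{regular} if $\Sigma$ is a finite union of intervals, $q$ is negative inside them and has simple zeros at their endpoints, and $\zeta>0$ off $\Sigma$.

Given a weight $w$ and $c>0$, the \emph{thermal density} is the probability density $\mu$ minimizing $\int\mu\log(\mu/w)-c\int U^\mu d\mu$. It satisfies
\begin{equation}\label{thermal}
\mu=\mathrm{const}\cdot w\,e^{2cU^\mu}.
\end{equation}

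\begin{thm}\label{univ}
Let $V\in C^4(\R)$ be regular and satisfy \eqref{growth}. Let $\boldsymbol\lambda$ be the $\beta$-ensemble with weight $e^{-\beta'nV}$, and let $\mu$ be the thermal density with $c=\beta'n$. Under {\bf H},
\begin{equation}\label{unfold}
n\mu\big((\lambda_{(n+1-j)},\infty)\big)\to G_j
\end{equation}
weakly, jointly for any finite number of indices $j$. If moreover $\beta n/\log n\to\infty$, these eigenvalues lie to the right of $\Sigma$ with probability tending to one, and jointly
\begin{equation}\label{gumbel}
\beta'n\,\zeta(\lambda_{(n+1-j)})+\log(\pi\beta)\to-\log G_j .
\end{equation}
For $j=1$ the limit is the standard Gumbel law.
\end{thm}

The constant $\pi\beta$ agrees with the iterated limit in \cite{AD}. Theorems \ref{main}(1) and \ref{univ} both come from the next estimate, which needs no smoothness or convexity.

We call $w:\R\to[0,\infty)$ \emph{admissible} for $n$ particles if $0<\int\jb x^{\beta(n-1)+\delta}w<\infty$ for some $\delta>0$. We always take $w=0$ outside the support of $w(x)dx$. Let $\rho_k$ be the $k$-point correlation function of \eqref{ens}, and let $[x,y]=|x-y|/(\jb x\jb y)$, which is at most $1$.

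\begin{thm}\label{mf}
For $k\ge1$ and $\kappa\ge0$ there is $C=C(k,\kappa)$ with the following property. Let $0<\beta\le1/C$, let $w$ be admissible, and let $c\in\{\beta'(n-1),\beta'n\}$. Let $\mu$ be a probability density with finite logarithmic moment that solves \eqref{thermal}. Suppose that
\begin{equation}\label{hyp}
n\mu(x)\le A\jb x^\kappa\ \text{ on }\R,\qquad n\mu([-1,1])\ge M
\end{equation}
for some $A\ge2$ and $M\ge C$. Then, for distinct $x_1,\dots,x_k\in\{w>0\}$,
$$e^{-\varepsilon}\prod_{i<j}[x_i,x_j]^\beta\le\frac{\rho_k(x_1,\dots,x_k)}{\prod_{i=1}^kn\mu(x_i)}\le e^\varepsilon,\qquad\varepsilon=\frac CM+C\beta\sum_{i=1}^k\log(A\jb{x_i}).$$
\end{thm}

The theorem is applied after an affine change of variable that zooms in on the point of interest. At a soft edge one can take $A$ and $M$ of order $1/\beta$. The error is then of order $\beta\log(1/\beta)$ however large $n$ is, which is why the whole range {\bf H} is reached.

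We prove Theorem \ref{mf} in the second section. The third section treats soft edges and contains the proofs of Theorems \ref{univ} and \ref{main}(1). The last section proves the other two parts of Theorem \ref{main}.

\section{Proof of Theorem \ref{mf}}

Fixing one particle changes the mean density of the others by a bounded amount of charge. We show that this makes the true density an approximate solution of \eqref{thermal}, and then compare it with $\mu$ by a maximum principle.

\subsection{Conditional densities}
Consider the ensemble with $m\ge2$ particles and an admissible weight $w$. Its one-point function is $\rho=\mathrm{const}\cdot w\Phi$, where
\begin{equation}\label{Phi}
\Phi(x)=\int_{\R^{m-1}}\prod_{i<j}|y_i-y_j|^\beta\prod_i|x-y_i|^\beta w(y_i)\,dy .
\end{equation}
The function $\Phi$ is continuous, positive and $O(\jb x^{\beta(m-1)})$. Given a particle at $x$, the others form the ensemble with $m-1$ particles and the admissible weight $w(y)|x-y|^\beta$. We denote its one-point function by $\rho^x$. Iterating this notation gives
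\begin{equation}\label{chain}
\rho_k(x_1,\dots,x_k)=\rho(x_1)\,\rho^{x_1}(x_2)\cdots\rho^{x_1,\dots,x_{k-1}}(x_k).
\end{equation}

The first lemma rests on the positive association of the ordered particles, observed in \cite[Theorem 8]{BKM}.

\begin{lem}\label{inter}
For every $x\in\R$ and every interval $J$, we have $|\rho(J)-\rho^x(J)|\le2$.
\end{lem}

\begin{proof}
Apply the map $y\mapsto1/(x-y)$. The two ensembles become ensembles $X_1<\dots<X_m$ and $Y_1<\dots<Y_{m-1}$ with the \emph{same} reference measure, namely the image of $|x-y|^{\beta(m-1)}w(y)dy$.

The density of $Y$ is log-supermodular, because
$$(s_2-s_1)(t_2-t_1)\le(s_2\vee t_2-s_1\vee t_1)(s_2\wedge t_2-s_1\wedge t_1)$$
when $s_1<s_2$ and $t_1<t_2$. By the FKG inequality \cite{KR}, increasing functions of $Y$ are nonnegatively correlated.

Given $X_m=t$, the law of $(X_1,\dots,X_{m-1})$ is that of $Y$ reweighted by the decreasing function $\prod_i(t-Y_i)_+^\beta$. Hence $(X_1,\dots,X_{m-1})$ is stochastically smaller than $Y$. In the same way $(X_2,\dots,X_m)$ is stochastically larger than $Y$. So on any half-line, the mean count of $X$ exceeds that of $Y$ by a number in $[0,1]$. The image of $J$ is an interval or the complement of an interval, and the bound follows.
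\end{proof}

For finite sets, the next lemma follows from the theory of log-concave polynomials \cite{ALOV,BH}. We give a direct proof by Oppenheim's induction \cite{Op}.

\begin{lem}\label{ray}
If $\beta\le2$ and $w(x)>0$, then $\rho^x\le2\rho$.
\end{lem}

\begin{proof}
We first show, by induction on $m$ and for all weights, that every bounded $f$ satisfies
\begin{equation}\label{neg}
\E f(\lambda_1)f(\lambda_2)\le(\E f(\lambda_1))^2 .
\end{equation}
Let $m=2$. The kernel $|x-y|^\beta$ is conditionally negative definite, so the form $B(f,g)=\E f(\lambda_1)g(\lambda_2)$ is nonpositive on a hyperplane. Since $B(1,1)=1$, this gives $B(f,f)\le B(f,1)^2$.

Let $m\ge3$ and put $Kf(x)=\E[f(\lambda_1)\mid\lambda_m=x]$. By exchangeability, $K$ is a self-adjoint contraction on $L^2$ of the law of $\lambda_1$. The induction hypothesis, applied conditionally on $\lambda_m$, gives $K\le K^2$. Thus $K$ has no spectrum in $(0,1)$. If $Kf=f$, then $f(\lambda_1)=f(\lambda_2)$ almost surely, so $f$ is constant. Hence $K\le0$ on the orthogonal complement of the constants, which is \eqref{neg}.

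Write the densities of $\lambda_1$ and $(\lambda_1,\lambda_2)$ as $p(x)w(x)$ and $p(x,y)w(x)w(y)$. Both functions $p$ are continuous, and $p(x,x)=0$. Suppose $w(y)>0$. In \eqref{neg}, let $fw$ approximate $\delta_x/p(x)+\delta_y/p(y)$. We obtain $p(x,y)\le2p(x)p(y)$, and therefore
$$\rho^x(y)=(m-1)w(y)p(x,y)/p(x)\le2\rho(y).$$
If $w(y)=0$, both sides vanish.
\end{proof}

\subsection{Comparison with the thermal density}
We need two facts about potentials. All measures below are finite and have a finite logarithmic moment.

\begin{lem}\label{osc}
Let $\nu$ be a signed density with $|\nu(J)|\le2$ for all intervals $J$, and with $|\nu(y)|\le B\jb y^{\kappa+1}$ for some $B\ge2$. Then
$$|U^\nu(x)-U^\nu(x')|\le C(\kappa)\log(B\jb x\jb{x'}).$$
\end{lem}

\begin{proof}
Put $r=B^{-1}(\jb x\jb{x'})^{-\kappa-1}$. Replacing $\log(|x-y|/|x'-y|)$ by
$$\log\frac{\max(r,|x-y|)}{\max(r,|x'-y|)}$$
changes its integral against $\nu$ by at most $C(\kappa)$. The new function vanishes at $\pm\infty$ and has three monotone pieces. Its total variation is at most $4\log(1+|x-x'|/r)$. An integration by parts finishes the proof.
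\end{proof}

\begin{lem}\label{dom}
Let $\nu=\nu_+-\nu_-$ satisfy $\nu(\R)\le0$, and suppose that $\nu_-\ne0$ has a density of at most polynomial growth. If $U^\nu\le t$ holds $\nu_-$-almost everywhere, then it holds on $\R$.
\end{lem}

\begin{proof}
Map $\R$ to the unit circle by $x\mapsto(x-i)/(x+i)$, so that distances become $2[x,y]$. Up to a constant, $U^\nu$ becomes the potential of the image of $\nu$ plus the positive mass $-\nu(\R)$ at the point $1$. The positive and negative parts now have equal mass and compact support, and the negative part has finite energy. For such measures the assertion is the principle of domination \cite[Theorem II.3.2]{ST}.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{mf}]
Let $\rho=\rho_1$ and $B=\max(A,\sup_x\rho(x)\jb x^{-\kappa-1})$. We first check that $B$ is finite. By the polynomial bound on $\mu$, the potential $U^\mu$ is continuous and $U^\mu(x)\ge(1-o(1))\log|x|$ as $|x|\to\infty$. Since $2c\ge\beta(n-1)$, formulas \eqref{thermal} and \eqref{Phi} give $\rho/\mu=O(\jb x)$.

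Fix $0\le j<k$, and let $\varrho=\rho^{x_1,\dots,x_j}$. This is the one-point function of $n-j$ particles with weight $w\prod_{l\le j}|\cdot-x_l|^\beta$. Let $\Phi$ be the associated function \eqref{Phi}. For $x,x'\in\{w>0\}$, Jensen's inequality gives
$$\log\frac{\Phi(x)}{\Phi(x')}=\log\E^{x'}\prod_i\frac{|x-y_i|^\beta}{|x'-y_i|^\beta}\ge\beta\big(U^{\varrho^{x'}}(x)-U^{\varrho^{x'}}(x')\big),$$
where $\E^{x'}$ is conditional on a particle at $x'$.

By Lemmas \ref{inter} and \ref{ray}, Lemma \ref{osc} applies to $\varrho-\varrho^{x'}$ with $2^kB$ in place of $B$. So we may replace $\varrho^{x'}$ by $\varrho$ at the cost of $C\beta\log(B\jb x\jb{x'})$. Exchanging $x$ and $x'$ gives the reverse inequality. Fixing $x'\in[-1,1]$, we conclude that
$$\log\Phi(x)=\beta U^\varrho(x)+\mathrm{const}+O(\beta\log(B\jb x)).$$
Lemma \ref{osc} also applies to $\mu$. Thus, with the same error, $2cU^\mu$ may be replaced by $\beta U^{n\mu}+\mathrm{const}$ in \eqref{thermal}. On $\{\varrho>0\}$ we get
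\begin{equation}\label{R}
R:=\log\frac\varrho{n\mu}=v+\Pi+\mathcal E,\qquad|\mathcal E(x)|\le C_1\beta\log(B\jb x),
\end{equation}
where $C_1=C_1(k,\kappa)$ and
$$v=\beta U^{\varrho-n\mu}+\mathrm{const},\qquad\Pi(x)=\beta\sum_{l\le j}\log\frac{|x-x_l|}{\jb{x_l}} .$$
Note that $\beta\sum_{l\le j}\log[x,x_l]\le\Pi(x)\le k\beta\log\jb x$.

Let $\omega$ be the normalized restriction of $\mu$ to $[-1,1]$. By \eqref{hyp},
$$\omega\le n\mu/M,\qquad U^\omega(x)=\log\jb x+O(\log A).$$
Put $K=C_1+k$ and assume $M\ge2K$.

Up to a constant, $v+\Pi-K\beta U^\omega$ is $\beta$ times the potential of $\varrho+\sum_{l\le j}\delta_{x_l}-n\mu-K\omega$, which has mass $-K$. Where the density of this measure is negative, we have $R\le K/M$. By \eqref{R}, on that set
$$v+\Pi-K\beta U^\omega\le K/M+C\beta\log B .$$
Lemma \ref{dom} extends this inequality to $\R$. Hence
\begin{equation}\label{up}
R(x)\le K/M+C\beta\log(B\jb x).
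\end{equation}

Likewise, $-v-K\beta U^\omega$ corresponds to $n\mu-\varrho-K\omega$, which has mass $j-K<0$. Where this density is negative, we have $R\ge-2K/M$, and so $-v-K\beta U^\omega\le2K/M+C\beta\log B$. Lemma \ref{dom} now gives
\begin{equation}\label{low}
R(x)\ge-2K/M-C\beta\log(B\jb x)+\beta\sum_{l\le j}\log[x,x_l].
\end{equation}

It remains to bound $B$. Take $j=0$ in \eqref{up} and let $C\beta\le1/2$. Then $B\le eA\sqrt B$, so $B\le e^2A^2$. The theorem follows from \eqref{chain}, \eqref{up} and \eqref{low}.
\end{proof}

We will use the theorem in the following form.

\begin{lem}\label{poi}
Consider a sequence of ensembles as in Theorem \ref{mf}, with $\kappa$ fixed, $M\to\infty$, $\beta\log A\to0$ and $\int_{-1}^\infty\jb x\,n\mu(dx)\le A$. Then \eqref{unfold} holds.
\end{lem}

\begin{proof}
The map $x\mapsto t=n\mu((x,\infty))$ sends $n\mu$ to Lebesgue measure. Let $x(t)$ be its inverse. The $k$-point function of the image process is the ratio in Theorem \ref{mf}, evaluated at the points $x(t_i)$.

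Fix $T$. For large $n$ we have $M>T$, so Jensen's inequality gives
$$\frac1T\int_0^T\jb{x(t)}^{C\beta}dt\le(A/T)^{C\beta}\to1 .$$
Hence the upper bound $e^\varepsilon$ tends to $1$ in $L^1([0,T]^k)$.

Outside a subset of $[0,T]^k$ of measure $O(\delta)$, we have $\jb{x(t_i)}\le A/\delta$ and $|t_i-t_j|\ge\delta$ for all $i\ne j$. There \eqref{hyp} gives $|x(t_i)-x(t_j)|\ge(\delta/A)^{\kappa+1}$. So the lower bound also tends to $1$ in $L^1$. All factorial moment measures on $[0,T]$ therefore converge to those of the unit Poisson process. The method of moments gives the claim.
\end{proof}

\section{Soft edges}

\subsection{The thermal density near a turning point}
Equation \eqref{thermal} can be linearized. For the Gaussian and Jacobi weights, this underlies the explicit densities in \cite{ABG,TT}.

\begin{lem}\label{ode}
Let $w=e^{-W}$ on an open interval $I$ with $W\in C^4(I)$, and let $w=0$ elsewhere. Suppose that $w$ is continuous, that $\jb x^{2c}w$ is bounded, and that $(\jb x^\delta+|W'|)\jb x^{2c}w$ is integrable for some $\delta>0$. Then the thermal density exists, solves \eqref{thermal} and is $O(\jb x^{2c}w)$. Put
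$$g(z)=c\int\frac{\mu(dy)}{z-y},\qquad P(x)=c\int\frac{W'(x)-W'(y)}{x-y}\,\mu(dy).$$
Define $Y$ on $I$, up to a constant factor, by $Y'/Y=W'/2-g(\cdot+i0)$. Then
\begin{equation}\label{schr}
Y''=QY,\qquad Q=\frac{W'^2}4+\frac{W''}2-P,\qquad\im\frac{Y'}Y=\pi c\mu .
\end{equation}
\end{lem}

\begin{proof}
The functional defining $\mu$ is the relative entropy with respect to the finite measure $\jb x^{2c}w\,dx$, plus the nonnegative energy $-c\iint\log[x,y]\,d\mu\,d\mu$. It is strictly convex with compact level sets. As usual (compare \cite{L}), it has a unique minimizer, and the Euler--Lagrange equation is \eqref{thermal}. Since $[x,y]\le1$, we get $\mu=O(\jb x^{2c}w)$.

As $\mu$ is bounded, $U^\mu$ is locally H\"older continuous, and so is $\mu$ on $I$. Therefore $H=(U^\mu)'$ is locally H\"older on $I$ and $\mu'=(2cH-W')\mu$. It follows that $g$ has a $C^1$ extension to $I$.

Integrate the equation for $\mu'$ against $c/(z-y)$. Symmetrization gives $2c^2\int H(y)(z-y)^{-1}\mu(dy)=g(z)^2$, so
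$$g'(z)=g(z)^2-c\int\frac{W'(y)}{z-y}\,\mu(dy).$$
On $I$ this reads
\begin{equation}\label{ric}
g'=g^2-W'g+P,
\end{equation}
which is equivalent to $Y''=QY$. The last identity in \eqref{schr} is Stieltjes inversion.
\end{proof}

Under $x=x_0\pm\ell s$, the thermal density is pushed forward, while $Q$ and $W''$ are multiplied by $\ell^2$. The next lemma is stated in such a variable $s$.

\begin{lem}\label{airy}
Consider a sequence of pairs $(w,c)$ as in Lemma \ref{ode}, such that $I$ eventually contains every compact set. Suppose that $W''\to0$ and $Q(s)\to s$ locally uniformly.
\begin{itemize}
\item[(1)] After normalization, $Y\to\Bi-i\Ai$ in $C^1_{\rm loc}$. In particular, $c\mu\to\pi^{-2}(\Ai^2+\Bi^2)^{-1}$ locally uniformly.
\item[(2)] There are constants $C$ and $\kappa\ge1$ such that $c\mu(s)\le C\jb s^\kappa$ whenever $[s-1,s+1]\subset I$ and $W''\le1$ on that interval.
\end{itemize}
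\end{lem}

\begin{proof}
(1) Normalize $|Y(0)|^2+|Y'(0)|^2=1$. Any subsequence has a further one along which $Y$ converges in $C^1_{\rm loc}$ to a nonzero solution $Y_*$ of Airy's equation. The function $Y_*$ is entire.

The function $\phi=W'(0)/2-g$ maps the upper half-plane into itself, so $(\phi+i)^{-1}$ is bounded by $1$. Off the real zeros of $Y_*$, its boundary values converge to $Y_*/(Y_*'+iY_*)$. By the Poisson formula, $(\phi+i)^{-1}$ converges to a bounded analytic function $F$ with these boundary values. Then $F\cdot(Y_*'+iY_*)-Y_*$ vanishes continuously on a real interval, and hence identically. Thus $\phi\to Y_*'/Y_*$ off the zeros of $Y_*$, and $\im(Y_*'/Y_*)\ge0$ in the upper half-plane.

On the ray $\arg z=2\pi/3$, the solution $\Ai(e^{-2\pi i/3}z)$ decays and $\Ai(z)$ grows. Any solution that is not a multiple of the first has logarithmic derivative asymptotic to $-\sqrt z$ on this ray. Since $\im(-\sqrt z)<0$ there, $Y_*$ is a multiple of $\Ai(e^{-2\pi i/3}z)$, that is, of $\Bi-i\Ai$. This proves (1). It also shows that $\phi(i)$ stays bounded.

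(2) For $0<\eta\le1$, put
$$f(\eta)=c\int\log\Big(1+\frac{\eta^2}{(s-y)^2}\Big)\mu(dy),\qquad m(\eta)=\eta f'(\eta)=2c\int\frac{\eta^2\,\mu(dy)}{\eta^2+(s-y)^2}.$$
The average of $\log|\cdot-y|$ over $[s-\eta,s+\eta]$ is at least
$$\log|s+i\eta-y|-\frac{C\eta^2}{\eta^2+(s-y)^2}.$$
By \eqref{thermal} and $W''\le1$, the average of $\log\mu$ is therefore at least $\log\mu(s)+f(\eta)-Cm(\eta)-1$. By Jensen's inequality, it is at most $\log(m(\eta)/(2c\eta))$. So, for an absolute constant $C_0$,
$$\log(2c\eta\mu(s))+f(\eta)\le C_0\,\eta f'(\eta).$$
Let $\eta_0=e/(2c\mu(s))$. We may assume that $\eta_0<1$. Then $1+f\le C_0\eta f'$ on $[\eta_0,1]$, which gives
$$\eta_0^{-1/C_0}\le1+f(1)\le C_0m(1).$$
Finally, $m(1)=2\im\phi(s+i)\le4\jb s^2\im\phi(i)$.
\end{proof}

\begin{lem}\label{wkb}
Let $Y_n''=(f_n+h_n)Y_n$ on $[0,R_n)$, where $R_n\to\infty$ (possibly $R_n=\infty$). Assume that $h_n$ is real and continuous, and that $f_n$ is positive and $C^2$ on $(0,R_n)$. Suppose that $Y_n\to\Bi-i\Ai$ and $f_n(s)\to s$ in $C^1_{\rm loc}$, and that
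\begin{equation}\label{var}
\lim_{K\to\infty}\limsup_{n\to\infty}\int_K^{R_n}\frac{|(\log f_n)'|^2+|(\log f_n)''|+|h_n|}{\sqrt{f_n}}\,ds=0 .
\end{equation}
Then, uniformly on $[K,R_n)$, as $n\to\infty$ and then $K\to\infty$,
$$\im\frac{Y_n'}{Y_n}(s)=(1+o(1))\sqrt{f_n(s)}\,\exp\Big(-2\int_0^s\sqrt{f_n}\Big).$$
\end{lem}

\begin{proof}
We use the Liouville--Green theorem \cite[Chapter 6, Theorem 2.1]{Ol}. It provides solutions $f_n^{-1/4}\exp(\pm\int_0^s\sqrt{f_n})(1+\epsilon_\pm)$ on $[K,R_n)$ such that $|\epsilon_\pm|$ and $|\epsilon_\pm'|/(2\sqrt{f_n})$ are at most $e^{\mathcal V}-1$. Here $\mathcal V$ is the integral in \eqref{var}.

The asymptotics of the Airy functions give
$$Y_n(K)\sim\pi^{-1/2}K^{-1/4}e^{2K^{3/2}/3},\qquad Y_n'(K)\sim\sqrt K\,Y_n(K).$$
So the decreasing solution contributes a fraction $o(1)$ of $Y_n$ at $K$, and hence also beyond $K$. Therefore $Y_n\sim\pi^{-1/2}f_n^{-1/4}\exp(\int_0^s\sqrt{f_n})$. Since the equation is real, $\im(Y_n'\overline{Y_n})$ is constant in $s$, and it tends to $1/\pi$. Divide by $|Y_n|^2$.
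\end{proof}

The integral in \eqref{var} is unchanged by a linear change of variable, when $f_n$ and $h_n$ are rescaled in the same way as $Q$.

\subsection{Regular potentials}
Here $c=\beta'n\to\infty$ and $W=cV$, and constants may depend on $V$. Maximum principles were used to compare $\mu$ with $\mu_V$ in the Coulomb case by Armstrong and Serfaty \cite{AS}.

\begin{lem}\label{close}
For large $c$ we have $\mu\le Ce^{-c\zeta}$ on $\R$, and $Q=c^2q+O(c)$ uniformly on compact sets.
\end{lem}

\begin{proof}
By \eqref{thermal},
$$u:=\log\mu+c\zeta=2cU^{\mu-\mu_V}+\mathrm{const}.$$
On $\{\mu<\mu_V\}$ we have $\zeta=0$, so $u\le\log\max\mu_V$ there. By Lemma \ref{dom} this holds everywhere, which proves the first claim.

Let $d(x)$ be the distance to the set $\partial\Sigma$ of endpoints. Choose $C_1$ so that
$$\nu_0=\sum_{y\in\partial\Sigma}\delta_y+d^{-1/2}\jb x^{-2}\mathbf 1_{\Sigma^c}\,dx-C_1\mu_V$$
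has mass zero. Then $U^{\nu_0}=\log(d\wedge1)+O(1)$. We claim that $u\ge\log(d\wedge1)-C$ wherever $\nu_0-2c(\mu-\mu_V)$ has negative density.

At such a point in $\Sigma$, we have $\mu\ge\mu_V/2\ge\sqrt d/C$. At such a point off $\Sigma$, we have $e^u\ge d^{-1/2}\jb x^{-2}e^{c\zeta}/(2c)$. If $d\le1$, we use $e^{c\zeta}/c\ge\zeta\ge d^{3/2}/C$. If $d\ge1$, we use $e^{c\zeta}/c\ge\zeta^3/6\ge\jb x^3/C$. The claim follows, and Lemma \ref{dom} gives $U^{\nu_0}-u\le C$ on $\R$. Hence
$$|u|\le C+|\log(d\wedge1)|.$$

Let $f\in C^2$ be supported in a fixed compact set. Then $f=U^\eta$, where $\eta(x)=-\pi^{-2}\,\mathrm{p.v.}\!\int f'(y)(x-y)^{-1}dy$. This function has integral zero and satisfies $|\eta|\le C\|f\|_{C^2}\jb x^{-2}$. Thus
$$2c\int f\,d(\mu-\mu_V)=\int u\eta\,dx=O(\|f\|_{C^2}).$$
Apply this to $y\mapsto(V'(x)-V'(y))/(x-y)$, multiplied by a cutoff equal to $1$ near $\Sigma$. The part removed by the cutoff is exponentially small in $c$, by the first claim and \eqref{growth}. The formula for $Q$ in \eqref{schr} now gives the second claim.
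\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{univ}]
By passing to subsequences, we may assume that $\beta n/\log n$ is bounded or tends to infinity. In the first case $\beta\log n\to0$. After a fixed dilation, Lemma \ref{close} shows that Lemma \ref{poi} applies with $\kappa=0$, $A=Cn$ and $M=n/2$. This gives \eqref{unfold}.

Now let $\beta n/\log n\to\infty$. Put $x_*=\max\Sigma$ and $x=x_*+\ell s$, where $c^2q'(x_*)\ell^3=1$. By Lemma \ref{close}, the assumptions of Lemma \ref{airy} hold in the variable $s$. Part (2) of that lemma gives
\begin{equation}\label{poly}
c\ell\mu(x)\le C\jb s^\kappa
\end{equation}
for $|x-x_*|\le1$. For the other $x$, \eqref{poly} follows from $c\ell\mu\le Cc^{1/3}$.

Choose $\delta_n\to0$ with $c\delta_n^{3/2}/\log n\to\infty$. Apply Lemma \ref{wkb} on $[x_*,x_*+\delta_n)$, with $f_n$ and $h_n$ the rescaled versions of $c^2q$ and $Q-c^2q$. The integral in \eqref{var} is at most
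$$C\int_{K\ell}^{\delta_n}\big(c^{-1}t^{-5/2}+t^{-1/2}\big)\,dt\le C\big(K^{-3/2}+\delta_n^{1/2}\big).$$
Since $\zeta'=2\sqrt q$ on this interval and $n/(2\pi c)=1/(\pi\beta)$, we obtain
\begin{equation}\label{tail}
n\mu(x)=\frac{1+o(1)}{\pi\beta}\,c\zeta'(x)e^{-c\zeta(x)},\qquad x_*+K\ell\le x<x_*+\delta_n ,
\end{equation}
as $n\to\infty$ and then $K\to\infty$. By Lemma \ref{close} and the choice of $\delta_n$,
\begin{equation}\label{far}
\int_{x_*+\delta_n}^\infty\jb s\,n\mu(dx)\to0,\qquad\beta^{-1}e^{-c\zeta(x_*+\delta_n)}\to0 .
\end{equation}
Together with Lemma \ref{airy}(1), the estimates \eqref{poly}--\eqref{far} verify the assumptions of Lemma \ref{poi} in the variable $s$, with $A=C/\beta$ and $M=1/(C\beta)$. This proves \eqref{unfold}.

For fixed $K$, the mass $n\mu((x_*+K\ell,\infty))$ tends to infinity. So, with probability tending to one, the eigenvalues in \eqref{unfold} lie in the range of \eqref{tail}. Integrating \eqref{tail} and using \eqref{far} gives \eqref{gumbel}.
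\end{proof}

\subsection{Jacobi ensembles}
The points $\lambda_i/(1-\lambda_i)$ form the $\beta$-ensemble with the admissible weight
\begin{equation}\label{fisher}
w(y)=y^{\alpha_1-1}(1+y)^{-b}\,\mathbf 1_{(0,\infty)}(y).
\end{equation}
This change of variable sends the endpoint $1$ to infinity, so no condition on $\alpha_2$ will be needed. We keep the notation $x=y/(1+y)$.

\begin{proof}[\bf Proof of Theorem \ref{main}(1)]
Take $c=\beta'(n-1)$, so that $b=\alpha_1+\alpha_2+2c$. Lemma \ref{ode} applies once $\alpha_1>1$. Here $W'$ is rational, so \eqref{ric} holds in the upper half-plane, and $P(z)$ is a linear combination of $1/z$ and $1/(1+z)$. Letting $z\to i\infty$ in \eqref{ric} gives $P(z)=c(c+\alpha_2)/(z(1+z))$. Hence
$$yW'=1-\alpha_1+bx,\qquad y^2W''=\alpha_1-1-bx^2,\qquad4y^2Q+1=D(x).$$

We first identify the large parameter. Put $\tilde b=\sqrt{b(b-2)}$, $B=\tilde b^2-\alpha_1^2-\alpha_2^2$ and $d=\tilde b-\alpha_1-\alpha_2$. Then $d\ge2c-2\to\infty$ and $B-2\alpha_1\alpha_2\ge d\tilde b$. Thus
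$$D=\frac{\alpha_2^2y^2-By+\alpha_1^2}{(1+y)^2}=\frac{\alpha_1^2(1-y/y_-)(1-y/y_+)}{(1+y)^2},\qquad0<y_-<y_+ .$$
Set $h=\alpha_1/(1+y_-)$ and $L=1-y_-/y_+$. Since $B\ge2\alpha_1(\tilde b-\alpha_1)$, we have
\begin{equation}\label{ym}
y_-\le\frac{2\alpha_1^2}B\le\frac{\alpha_1}{\tilde b-\alpha_1},\qquad\frac1h\le\frac1{\alpha_1}+\frac1{\tilde b-\alpha_1}\le\frac{\tilde b}{\alpha_1\alpha_2}.
\end{equation}
In particular $h\to\infty$. The quadratic formula gives $L^2\ge1-2\alpha_1\alpha_2/B$, so $L^{-2}\le1+2\alpha_1\alpha_2/(d\tilde b)$. Therefore
$$\frac1{hL^2}\le\frac1h+\frac2d\to0 .$$
Define $\epsilon$ by $\epsilon^3h^2L=4$. Then $\epsilon/L\to0$ and $\epsilon^2h\to0$.

Write $y=y_-(1-\epsilon s)=y_-e^{-\tau}$. In these variables,
\begin{equation}\label{Dtau}
D=h^2(1-e^{-\tau})\big(L+(1-L)(1-e^{-\tau})\big)\Big(\frac{1+y_-}{1+y}\Big)^2 .
\end{equation}
Hence $Q\to s$ locally uniformly in the variable $s$. By \eqref{ym}, $|y^2W''|\le Ch$ on $[y_-/4,2y_-]$. Also $y^2W''\le2\alpha_1/(1+y)$ for all $y$. So, in the variable $s$, we have $W''\to0$ locally uniformly, and $W''\le1$ on $\{y\ge y_-/4\}$ for large $n$. Thus Lemma \ref{airy} applies, and its polynomial bound holds on $\{y\ge y_-/2\}$.

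For the tail we use the variable $r=\tau/\epsilon\in[0,\infty)$. As a function of $r$, $\tilde Y=e^{\tau/2}Y$ solves $\tilde Y''=(\epsilon^2D/4)\tilde Y$ and converges to $\Bi-i\Ai$ in $C^1_{\rm loc}$. Moreover, $\im(\tilde Y'/\tilde Y)$ is $\pi c$ times the density of $\mu$ in $r$. We check \eqref{var} with $h_n=0$, computing in $\tau$. By \eqref{Dtau}, the integral is at most
$$C\int_{K\epsilon}^1\frac{\tau^{-2}\,d\tau}{h\sqrt{\tau L}}+C\int_1^\infty\frac{1+y}{\alpha_1}\Big(e^{-\tau}+\frac y{1+y}\Big)d\tau\le C\big(K^{-3/2}+h^{-1}\big).$$
Since $S=\int_0^\tau\sqrt D\,d\tau$, Lemma \ref{wkb} yields
\begin{equation}\label{jtail}
n\mu(d\tau)=\frac{1+o(1)}{\pi\beta}\sqrt D\,e^{-S}\,d\tau,\qquad r\ge K,
\end{equation}
as $n\to\infty$ and then $K\to\infty$.

For $y\le y_-/2$ we have $\sqrt D\le he^\tau$ and $S\ge h\tau/C$. There the density of $c\mu$ in $s$ is at most $Che^{2\tau-h\tau/C}$, which is bounded. Next, $D$ increases with $\tau$ and $\epsilon\sqrt D\to2$ at $r=1$. So $s\le r\le C(1+S)$ for $r\ge0$, and \eqref{jtail} gives $\int_{s>-1}\jb s\,n\,d\mu\le C/\beta$.

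Lemma \ref{poi} now applies in the variable $s$, with $A=C/\beta$ and $M=1/(C\beta)$. It shows that the mass of $n\mu$ below the $j$th smallest point converges to $G_j$. For fixed $K$, the mass of $\{r>K\}$ tends to infinity. So we may integrate \eqref{jtail}, which gives the assertion.
\end{proof}

\section{The hard edge}

We now assume that $\alpha=\alpha_1$ is bounded, and we work with the weight \eqref{fisher}. For fixed $j\ge0$, let $\PP_j$ be the ensemble $(\xi_l)$ with $n-j$ particles and weight $y^{\alpha+j\beta-1}(1+y)^{-b}$. It comes from the Jacobi ensemble with parameters $(n-j,p_1+j,p_2-j)$. Let $Z_j$ be its partition function, and put
$$K_j=(n-j)Z_{j+1}/Z_j,\qquad\ell=(\beta'^2np_2)^{-1}.$$
Selberg's formula \cite[Chapter 4]{F} reads
$$Z_0=\prod_{i=0}^{n-1}\frac{\Gamma(\alpha+i\beta')\Gamma(\alpha_2+i\beta')\Gamma(1+(i+1)\beta')}{\Gamma(\alpha+\alpha_2+(n+i-1)\beta')\Gamma(1+\beta')}.$$
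It follows that
$$K_0=\frac{\Gamma(\beta')}{\Gamma(\alpha)\Gamma(\alpha+\beta')}\cdot\frac{\Gamma(\alpha+\beta'n)\Gamma(\alpha+\beta'p_2)}{\Gamma(\beta'n)\Gamma(\beta'p_2)}.$$
The same formula with shifted parameters gives, under {\bf H},
\begin{equation}\label{Kj}
K_j=\frac{(1+o(1))\,\ell^{-\alpha-j\beta}}{\beta'\,\Gamma(\alpha+j\beta)\Gamma(\alpha+j\beta+\beta')}.
\end{equation}
Under $\PP_0$, the density of the $k$ smallest points at $y_1<\dots<y_k$ is exactly
\begin{equation}\label{small}
\prod_{i=1}^k\frac{K_{i-1}\,y_i^{\alpha+(i-1)\beta-1}}{(1+y_i)^b}\prod_{i<l\le k}\Big(1-\frac{y_i}{y_l}\Big)^\beta\ \E_k\prod_{i\le k}\prod_l\Big(1-\frac{y_i}{\xi_l}\Big)_+^\beta .
\end{equation}
The same holds under $\PP_j$ with shifted indices. The next lemma controls the last factor.

\begin{lem}\label{few}
Let $X(r)=\sum_lr/(r+\xi_l)$. If $r/\ell\to0$, then $\beta\,\E_jX(r)\to0$.
\end{lem}

\begin{proof}
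We write the proof for $j=0$, as the general case only shifts the parameters. Integration by parts along the vector field $y$ gives $b\,\E\sum_l(1+\xi_l)^{-1}=\beta'np_2$. Along the vector field $ry/(r+y)$ it gives
$$\E\big[\beta'X^2+(\alpha-\beta')X-(1-\beta')rX'\big]=b\,\E\sum_l\frac{r\xi_l}{(r+\xi_l)(1+\xi_l)}\le r\beta'np_2 .$$
The boundary terms vanish because $\alpha,\alpha_2>0$.

Since $\alpha\ge\beta'$, the increasing function $\varphi=\beta'\E X$ satisfies $r\varphi'\ge\varphi^2-r/\ell$. Suppose that $\varphi(r_0)\ge\delta$. Then $r(1/\varphi)'\le-1/2$ for $r_0\le r\le\delta^2\ell/2$. As $1/\varphi$ stays positive, this forces $r_0\ge\frac12\delta^2e^{-2/\delta}\ell$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{main}(2) and (3)]
In case (2), put
$$z=\frac{(y/\ell)^\alpha}{\beta'\Gamma(\alpha)\Gamma(\alpha+1)},\qquad\mathcal D=(0,\infty),\qquad\Lambda_j(dz)=dz .$$
In case (3), put
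$$z=(y/\ell)^{\beta'},\qquad\mathcal D=(0,1),\qquad\Lambda_j(dz)=(a_0+2j)(a_0+2j+1)z^{a_0+2j-1}dz .$$
Fix $z<z'$ in $\mathcal D$. In both cases $y(z)/\ell\to0$ and $b\,y(z)\to0$, while $y(z')/y(z)$ stays bounded away from $1$. By \eqref{Kj}, the density in $z$ of $K_jy^{\alpha+j\beta-1}dy$ converges to that of $\Lambda_j$, boundedly on $(0,z']$. In case (2) this uses $\beta/\alpha\to0$ and
$$(y/\ell)^{\beta'}=\big(z\,\Gamma(\alpha+1)^2/a\big)^{1/a}\to1 .$$

Let $F_j^{(n)}(z)=\PP_j(\min_l\xi_l>y(z))$. Fix $z_1<\dots<z_k<z'$ in $\mathcal D$, and take $y_i=y(z_i)$ in \eqref{small}. The product inside $\E_k$ is at most $\mathbf 1\{\min\xi_l>y_k\}$. On the event $\{\min\xi_l>y(z')\}$ it is at least $e^{-C\beta X(y_k)}$, which tends to $1$ in probability by Lemma \ref{few}. The one-point version of \eqref{small} under $\PP_k$ gives
$$\PP_k\big(y_k<\min\xi_l\le y(z')\big)\le\Lambda_k([z_k,z'])+o(1).$$
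Letting $z'\downarrow z_k$, we see that the expectation in \eqref{small} is $F_k^{(n)}(z_k)+o(1)$. So the joint density of the $k$ smallest points, in the variable $z$, is
\begin{equation}\label{lim}
\big(F_k^{(n)}(z_k)+o(1)\big)\prod_{i=1}^k\Lambda_{i-1}(dz_i).
\end{equation}
The same argument under $\PP_j$, with dominated convergence, gives
\begin{equation}\label{rec}
F_j^{(n)}(z)=1-\int_0^zF_{j+1}^{(n)}\,d\Lambda_j+o(1).
\end{equation}

Suppose that functions $0\le F_j\le1$ solve \eqref{rec} without the error term. Iterating $k$ times bounds $\limsup_n|F_j^{(n)}(z)-F_j(z)|$ by
$$\int_{z_1<\dots<z_k<z}\prod_{i=1}^k\Lambda_{j+i-1}(dz_i).$$
This equals $z^k/k!$ in case (2), and is at most $C_j^kz^{k^2}$ in case (3). Both tend to zero for $z\in\mathcal D$. Hence $F_j^{(n)}\to F_j$.

In case (2) we take $F_j(z)=e^{-z}$. The limit of \eqref{lim} is then the density of $(G_1,\dots,G_k)$.

In case (3), let $T^{(r)}=\sum_{i\ge1}E_i/(i(i+r-1))$ for $r\ge1$, and let $\mathcal L_r$ be its Laplace transform. We have
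$$i(i+r+1)+r=(i+1)(i+r),\qquad\prod_{i\ge1}\frac{(i+1)(i+r)}{i(i+r+1)}=r+1 .$$
These identities give
$$\mathcal L_r(t)=\frac{r(r+1)}{t+r}\,\mathcal L_{r+2}(t+r).$$
In other words, $T^{(r)}$ has density $r(r+1)e^{-rt}\,\PP(T^{(r+2)}<t)$. So the functions $F_j(z)=\PP(\exp(-T^{(a_0+2j)})>z)$ solve the recursion, and $F_j(1)=0$. Integrating successively in $z_k,\dots,z_1$ shows that the limit of \eqref{lim} has total mass one.

Put $t_i=-\log z_i$. Under the limiting density, the gaps $t_i-t_{i+1}$, $i<k$, are independent of each other and of $t_k$. They are exponential with rates
$$\sum_{l\le i}(a_0+2l-2)=i(i+a_0-1).$$
Since $t_1$ has the law of $T_1$, a comparison of Laplace transforms shows that $t_k$ has the law of $T_k$. Thus $(t_1,\dots,t_k)$ is distributed as $(T_1,\dots,T_k)$.

In both cases Scheff\'e's lemma gives convergence in law. The smallest points $y$ tend to zero in probability and $\alpha$ is bounded, so we may replace $y$ by $y/(1+y)$. In case (3) we finally use $\beta'\log\beta'\to0$. This completes the proof.
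\end{proof}

\end{document}
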